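\documentclass{svproc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{url}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\mainmatter
\title{Steering Multi-Objective Learning MPC to an Unknown Concave Preference: The Price of Monotone Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Monotone Guarantees}
\institute{}
\maketitle

\begin{abstract}
Multi-Objective Learning Model Predictive Control (MO-LMPC) improves a repeated task without letting any control objective get worse. Its authors left open how to relax this requirement so that learning ends at the Pareto point a designer prefers. We answer this for controllable linear systems with convex costs, when the designer's concave, nondecreasing utility is revealed to first order only at the cost bounds announced so far. With $M$ objectives, no choice of weights lets MO-LMPC guarantee more than $1/M$ of the best utility. We instead require the announced bounds to be monotone, up to a total relaxation $\beta$. For two objectives and $\beta\le 1/2$, the optimal worst-case fraction for deterministic rules is exactly $1-(\sqrt{2-2\beta}-1)^2$, about $0.828$ at $\beta=0$. The optimal fraction valid for every $M$ is exactly $1-e^{-1-\beta}$. The relaxation needed to lose only a small fraction $\varepsilon$ has order $\min\{M,\log(1/\varepsilon)\}$. Given a strictly feasible first trajectory that reaches the goal in finite time, these guarantees can be approached with a horizon of the controllability index plus one, and with closed-loop costs converging to the Pareto frontier.
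\end{abstract}

\section{Introduction}
A controller that repeats a task can use each execution, or iteration, to improve the next. Learning Model Predictive Control (LMPC) does so by building its terminal set and terminal cost from stored trajectories \cite{rosolia2018}. Nair, Vallon and Borrelli \cite{nair2024} extended the method to several objectives. Their controller, MO-LMPC, never lets any closed-loop cost exceed its value in the previous iteration. A high-level planner can therefore treat the latest costs as a guarantee.

This guarantee also makes learning irreversible. Once the costs reach the Pareto frontier they cannot move again, whether or not the designer wants that point. The authors of \cite{nair2024} note that parts of the frontier can be out of reach. As future work they propose an outer loop that relaxes the improvement condition to follow the designer's preferences. The difficulty is that the value of an improvement often becomes known only after it has been offered and acted upon.

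Learning preferences from local information is the subject of interactive multi-objective optimization. In the model of Geoffrion, Dyer and Feinberg \cite{gdf1972}, the designer has an implicit concave utility and reports marginal trade-offs at the current point, which may then move in any direction. MPC objectives can also be learned from comparisons of trajectories \cite{hasnaouy2026}. The NAUTILUS method \cite{nautilus2010} improves every objective at every step, but we know of no worst-case bound on the utility it reaches. Monotone queries have been studied for scalar bandits \cite{chen2021} and for separable objectives under difference constraints \cite{salem2021}. In those settings the optimum can still be approached.

The closest quantitative result comes from submodular maximization. The continuous greedy algorithm \cite{ccpv2011} has monotone iterates, and it attains $1-1/e$ of the maximum of a smooth, nonnegative, nondecreasing concave function \cite{mitra2021}. This leaves open whether a monotone method can do better, what happens with few objectives, and what a given amount of relaxation buys.

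We separate the cost bound announced to the planner, which we call a \emph{promise}, from the cost the controller incurs. Every iteration must keep the current promise, and promises may be loosened by at most $\beta$ in total. The designer has a concave, nondecreasing utility and reports its value and a supergradient at each promise. For linear systems with $M\ge2$ convex objectives, we:
\begin{enumerate}
\item show that MO-LMPC guarantees at most $1/M$ of the best utility, for any horizon and any choice of weights,
\item prove that for two objectives and $\beta\le1/2$ the optimal deterministic guarantee is $1-(\sqrt{2-2\beta}-1)^2$, using a new hedging rule,
\item prove that the optimal guarantee valid for all $M$ is $1-e^{-1-\beta}$, even with randomization, and that the relaxation a deterministic rule needs for a small loss $\varepsilon$ has order $\min\{M,\log(1/\varepsilon)\}$, and
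\item implement these guarantees for controllable systems with a strictly feasible first trajectory of finite duration, using a horizon of the controllability index plus one and reaching a Pareto optimal limit.
\end{enumerate}

\textit{\textbf{Running Example:} An autonomous electric ferry repeats one crossing. Its operator publishes a crossing time and reserves a fixed amount of charging energy. The profit from a faster timetable depends on how passengers respond, which is learned only after the timetable is published. Withdrawing an improvement is costly.}

\textit{Notation:} Vector inequalities, $|v|$ and $v_+=\max\{v,0\}$ are entrywise. We write $\one$ for the vector of ones, $e_i$ for the unit vectors, and $\sigma_C(\theta)=\max_{y\in C}\ip{\theta}{y}$. The standard simplex is $\Delta_M=\{s\in\mathbb{R}^M: s\ge0,\ \sum_i s_i\le1\}$.

\section{Problem Formulation}
We study the system and constraints
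\begin{align}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad x_0=x_S,\qquad G_xx_t\le g_x,\qquad G_uu_t\le g_u,
\end{align}
with the goal placed at the origin. A \emph{trajectory} is a sequence $\z=(z_t)_{t\ge0}$, $z_t=(x_t,u_t)$, that satisfies \eqref{eq:sys}. Its cost vector $V(\z)$ has entries
\begin{align*}
V_i(\z)=\sum_{t\ge0}h_i(z_t),\qquad i=1,\dots,M.
\end{align*}
A cost vector $V(\z)$ is \emph{Pareto optimal} if $V(\z')\le V(\z)$ implies $V(\z')=V(\z)$. A trajectory is \emph{strict} if $G_xx_{t+1}<g_x$ and $G_uu_t<g_u$ for all $t\ge 0$, and $z_t=0$ for all large $t$. The following assumptions hold throughout.

\begin{assumption}\label{as:sys}
The state and input polytopes are bounded, and $g_x,g_u>0$. The pair $(A,B)$ is controllable, and $\nu$ is the least integer for which $[B,\dots,A^{\nu-1}B]$ has full row rank. Each $h_i$ is finite, convex and nonnegative on the whole space, with $h_i(0)=0$, and $\sum_ih_i(z)>0$ for $z\ne0$.
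\end{assumption}

\begin{assumption}\label{as:init}
A strict trajectory $\z^0$ and a vector $b^0>V(\z^0)$ are given.
\end{assumption}

The costs need not be smooth or strongly convex. The vector $b^0$ is the first promise. It may lie just above $V(\z^0)$, or it may consist of hard limits such as a battery capacity.

\subsection{Multi-Objective LMPC}
At time $t$ of iteration $j$, MO-LMPC \cite{nair2024} plans $N$ steps that end at a convex combination of stored states. The predicted cost vector $J$ is the stage cost of the plan plus the same combination of stored costs-to-go. The controller minimizes $\ip{\alpha}{J}$, for weights $\alpha>0$, subject to
\begin{align}\label{eq:ratchet}
J\le V(\z^{j-1})\quad(t=0),\qquad J\le J^\star_{t-1}-h(z^j_{t-1})\quad(t\ge1),
\end{align}
where $J^\star_{t-1}$ is the vector chosen at the previous step. Summing \eqref{eq:ratchet} over time gives $V(\z^j)\le J_0^\star\le V(\z^{j-1})$. In our terms, MO-LMPC always promises its latest cost.

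\subsection{Promises and Designer Preferences}
We describe a promise $b\le b^0$ by its \emph{gain} $s=b^0-b$. The gains that can be delivered form the set
\begin{align}\label{eq:K}
\K=\{s\ge0:\ V(\z)\le b^0-s\text{ for some trajectory }\z\}.
\end{align}
A \emph{gain set} is a compact convex subset of $\mathbb{R}^M_+$ that contains a positive vector and is down-closed: with $s$ it contains every $s'$ such that $0\le s'\le s$. A gain set $\K$ defines the norm
\begin{align*}
\|v\|=\min\{\lambda\ge0:\ |v|\in\lambda\K\}.
\end{align*}
This norm does not depend on the units of the objectives. A step of norm one is as large as a full move from the first promise to the frontier.

\begin{lemma}\label{lem:gain}
The set \eqref{eq:K} is a gain set. Conversely, every gain set arises in this way from a problem with a scalar state satisfying Assumptions~\ref{as:sys} and~\ref{as:init}.
\end{lemma}
\begin{proof}
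The set \eqref{eq:K} is convex, bounded and down-closed, and it contains $b^0-V(\z^0)>0$. It is closed because trajectories form a compact set under pointwise convergence and each $V_i$ is lower semicontinuous.

For the converse, scale the objectives so that the given set $\K$ lies in $[0,1]^M$. Take inputs $(w,v)\in[-2,2]^{1+M}$, dynamics $x_{t+1}=w_t$, the constraint $|x_t|\le2$, $x_S=1$, $b^0=2\cdot\one$, and
\begin{align*}
h_i(x,w,v)=|x|+|x-v_i|+|w|+(\|v_+\|-x)_+ .
\end{align*}
For $v\in\K$, the input $(0,v)$ followed by zeros gives a strict trajectory of cost $b^0-v$. For an arbitrary first input, put $v'=v_+/\max\{1,\|v_+\|\}\in\K$. Then $v_i\le v_i'+(\|v_+\|-1)_+$, so the first stage alone costs at least $b^0-v'$. \hfill$\blacksquare$
\end{proof}

A \emph{utility} is a concave, nondecreasing function $W:\mathbb{R}^M\to\mathbb{R}$ with $W(0)=0$ and $W^\star:=\max_\K W>0$. We write $y^\star$ for a maximizer. Supergradients of $W$ are nonnegative, and we call them \emph{prices}.

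An \emph{outer loop} is a deterministic rule that knows $\K$ but not $W$. It announces gains $s^0=0,s^1,\dots,s^n\in\K$, that is, promises $b^k=b^0-s^k$, and it chooses when to stop. After round $k$ it receives $W(s^k)$ and an arbitrary supergradient $\alpha^k$ of $W$ at $s^k$. It has \emph{budget} $\beta$ if every run satisfies
\begin{align}\label{eq:budget}
\sum_{k=1}^n\|(s^{k-1}-s^k)_+\|\le\beta .
\end{align}
Budget zero means that no promise is ever loosened in any objective.

\begin{definition}
The optimal guarantee for $M$ objectives and budget $\beta$ is
\begin{align*}
r_M(\beta)=\inf_{\K}\ \sup_{\text{outer loops}}\ \inf_{W,\ \text{prices}}\ \frac{W(s^n)}{W^\star},
\end{align*}
where $\K$ ranges over gain sets in $\mathbb{R}^M$ and the outer loops have budget $\beta$.
\end{definition}

The definition places no limit on the controller's horizon or computation, so upper bounds on $r_M$ apply to every controller. It does limit the feedback. If the designer could evaluate promises that have not been made, one could find $y^\star$ first and lose nothing.

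\textit{\textbf{Running Example:} The gain $s$ lists the minutes removed from the timetable and the energy removed from the reservation. The utility is the resulting extra profit, and the prices are the observed marginal profits. The budget limits how much of the announced savings may later be taken back.}

\section{Preference-Steered LMPC}
Our scheme has two layers. An inner controller learns underneath a fixed promise, and an outer rule updates the promise.

\paragraph{Inner controller.}
Fix a promise $b$, weights $\alpha\ge0$, a duration $T\ge N$, and parameters $\rho,\mu>0$. Let $h_i^\rho$ be the convolution of $h_i$ with a smooth symmetric probability density supported in the ball of radius $\rho$. Then $h_i^\rho$ is smooth and convex, $h_i^\rho\ge h_i$, and $h_i^\rho\to h_i$ as $\rho\to0$. For trajectories that vanish from time $T$ on, put $V^\rho(\z)=\sum_{t<T}h^\rho(z_t)$ and
\begin{align*}
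\Phi(\z)=\ip{\alpha}{V^\rho(\z)}-\mu\sum_{i=1}^M\log\big(b_i-V_i^\rho(\z)\big)+\mu\sum_{t<T}\Psi(x_{t+1},u_t),
\end{align*}
where $\Psi$ is the logarithmic barrier of the two polytopes. At time $t\le T-N$ of iteration $j$, the controller solves
\begin{align}\label{eq:mpc}
\min_{u_{t|t},\dots,u_{t+N-1|t}}\Phi(\z)\qquad\text{s.t.}\qquad x_{t+N|t}=x^{j-1}_{t+N}.
\end{align}
Here $\z$ consists of the steps already executed, the $N$ predicted steps, and the tail of $\z^{j-1}$. Up to an additive constant, the past and the tail enter $\Phi$ only through their $M$ accumulated costs. The controller applies the first input, and at time $T-N$ it applies the whole plan.

\paragraph{Moving-average rule.}
The simplest outer rule uses the prices as weights and averages the promise. Given $\gamma\in(0,1]$ and $\delta\ge0$, round $k$ finds a trajectory $\z^{(k)}$ that minimizes $\ip{\alpha^k}{V}$ subject to $V\le b^k$, to within $\delta$. It then sets
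\begin{align}\label{eq:ema}
b^{k+1}=(1-\gamma)b^k+\gamma V(\z^{(k)}).
\end{align}
The choice $\gamma=1$ is the promise update of MO-LMPC. Partial steps toward a Pareto point are also used in NAUTILUS \cite{nautilus2010}.

The next two rules handle nonsmooth utilities and use the budget. We state them for \emph{normalized} problems. In such a problem, $\|\cdot\|$ is strictly increasing in each coordinate on $\mathbb{R}^M_+$ and $\|e_i\|=1$ for all $i$. The function $W$ is concave and nondecreasing, $W(0)=1$ replaces $W(0)=0$, and all prices on $\K$ have Euclidean length at most a known $L$. Lemma~\ref{lem:norm} reduces the general case to this one.

\paragraph{Hedging rule ($M=2$, $\beta\le1/2$).}
Let $f_1(\xi)=\max\{s_1:(s_1,\xi)\in\K\}$. This is a continuous, concave, decreasing function on $[0,1]$, and $p(\xi)=(f_1(\xi),\xi)$ traces the frontier. Let $F$ be the minimum of the tangent planes $W(s^k)+\ip{\alpha^k}{\cdot-s^k}$ reported so far. At the current gain $s$ we have $F(s)=W(s)$, and $F\ge W$ everywhere. Define
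\begin{align}\label{eq:risk}
R_1(s,F)=\sup_y\ \Big(1-\frac{F(s)}{F(y)}\Big)\,\frac{y_1-f_1(s_2-\beta)}{y_1-s_1},
\end{align}
where $y\in\K$ satisfies $y_2<s_2-\beta$, $y_1>f_1(s_2-\beta)$ and $F(y)>F(s)$. If there is no such $y$, put $R_1=0$. Define $R_2$ by exchanging the coordinates. The \emph{risk} $R_1$ bounds the loss from having promised too much of objective~2, provided only objective~1 is improved from now on. Finally, let
\begin{align}\label{eq:c}
c(\beta)=\max_{\beta\le Q\le1/2}\frac{(1-2Q)(Q-\beta)}{1-Q}=\big(\sqrt{2-2\beta}-1\big)^2 .
\end{align}
To verify the maximum, put $w=1-Q$. The fraction becomes $3-2\beta-2w-(1-\beta)/w$, which is largest at $w=\sqrt{(1-\beta)/2}$.

The rule has a step size $\gamma>0$ and two phases.
\begin{enumerate}
\item While $\|s\|<1$, raise $s_2$ if $R_1(s,F)\le c(\beta)$, and raise $s_1$ otherwise. Each raise has size $\gamma$, or less if it reaches the frontier.
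\item Let $\bar s$ be the frontier point reached, $\bar\alpha$ its price, and $H=\{y\in\K:\ip{\bar\alpha}{y-\bar s}>0\}$. If $H$ is empty, stop. If $y_2<\bar s_2$ on $H$, announce $p(\xi)$ while lowering $\xi$ from $\bar s_2$ to $(\bar s_2-\beta)_+$ in steps of $\gamma$, the last possibly shorter. Stop at the end, or as soon as the utility decreases. If $y_1<\bar s_1$ on $H$, act symmetrically.
\end{enumerate}
These cases are exhaustive. No point of $H$ satisfies $y\le\bar s$ or $y\ge\bar s$, so the convex set $H$ lies in one of the two remaining open quadrants around $\bar s$.

\paragraph{Greedy rule (any $M$ and $\beta$).}
Let $1/\gamma$ be an integer, $n=1/\gamma+\lfloor\beta/\gamma\rfloor$, and let $D$ be the Euclidean diameter of $\K$. Put $w_k=\gamma(1+\gamma)^{k-1-n}$ and $\eta=D/(L\sqrt\gamma)$. Starting from $v^1=0$, for $k=1,\dots,n$ set
\begin{align}\label{eq:greedy}
s^k=\begin{cases}s^{k-1}+\gamma v^k,&k\le1/\gamma,\\[2pt] (s^{k-1}+\gamma v^k)/(1+\gamma),&k>1/\gamma,\end{cases}
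\qquad v^{k+1}=\Pi_\K(v^k+\eta w_k\alpha^k),
\end{align}
where $\Pi_\K$ is the Euclidean projection.

\begin{remark}
The first case of \eqref{eq:greedy} is a continuous greedy step \cite{ccpv2011,mitra2021}, and the second is a Frank--Wolfe step \cite{fw1956}. Choosing the direction by online gradient ascent \cite{zinkevich2003} removes the need for smoothness, as in anytime online-to-batch conversion \cite{cutkosky2019}.
\end{remark}

\begin{remark}
Incurred costs may rise and fall below the promise, even when $\beta=0$. This also matters for short horizons, since block updates that worsen no objective can stall away from the frontier \cite{calderon2026}. We do not use the Pareto optimality theorem of \cite{nair2024}. Its proof passes from optimality at one horizon to optimality at all horizons, and \cite{rosolia2023} reports a suboptimal fixed point already for one objective.
\end{remark}

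\subsection{Properties}
We begin with the cost of promising every improvement at once.

\begin{proposition}[Premature Commitment]\label{prop:eager}
For every $M\ge2$ and $\varepsilon\in(0,1)$ there is a problem with the following property. For any horizon, and any deterministic rule that selects positive weights from the reports received, some utility holds MO-LMPC to $W(b^0-V(\z^j))\le(1/M+\varepsilon)W^\star$ for all $j$.
\end{proposition}
\begin{proof}
Use the problem of Lemma~\ref{lem:gain} with $\K=\Delta_M$, and let $\z^0$ have gain $(\varepsilon/M)\one$. The utilities $W_i(s)=\min\{\sum_ls_l,\ \varepsilon+s_i\}$ all have $W_i^\star=1$. They give identical reports at $0$ and at $(\varepsilon/M)\one$, so the first iteration does not depend on $i$.

Every plan at time $0$ has $J\ge b^0-v$ for some $v\in\Delta_M$. Each vector $b^0-v$ with $v\in\Delta_M$ is the cost of a plan that moves to the origin in one step. The weights are positive, so $J_0^\star$ lies on the Pareto frontier. By \eqref{eq:ratchet}, every iteration $j\ge1$ has this same cost. Choose $i$ to be a coordinate in which its gain is at most $1/M$. \hfill$\blacksquare$
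\end{proof}

The guarantees for the outer rules rest on two lemmas.

\begin{lemma}\label{lem:norm}
Let $r\in[0,1]$. Suppose that for every normalized $\K\subset\mathbb{R}^M$, every $L$ and every $\varepsilon>0$, some outer loop with budget $\beta$ achieves $W(s^n)\ge rW^\star-\varepsilon$ for all normalized $W$. Then $r_M(\beta)\ge r$.
\end{lemma}
\begin{proof}
Let $\K$ be any gain set and $W$ any utility. Choose $0<\lambda\le\Lambda$ with $\lambda\one\in\K\subset[0,\Lambda]^M$. For $\varepsilon\in(0,1/2)$ and small $\varepsilon'>0$, the set
\begin{align*}
\K'=\Big\{s\ge0:\ \|s\|+\varepsilon'\textstyle\sum_is_i\le1-\varepsilon\Big\}
\end{align*}
satisfies $(1-2\varepsilon)\K\subset\K'$ and $\varepsilon\lambda\one+\K'\subset\K$. Its norm is strictly increasing and at least $\|\cdot\|$.

Announce $\varepsilon\lambda\one$ and let $W_0=W(\varepsilon\lambda\one)$. Concavity gives $W_0\ge(\varepsilon\lambda/\Lambda)W^\star$. A price $\alpha$ at a point $y\in\varepsilon\lambda\one+\K'$ satisfies $0=W(0)\le W(y)-\ip{\alpha}{y}$, so $\varepsilon\lambda\sum_i\alpha_i\le W^\star$. Hence $\K'$ and $W'(s)=W(\varepsilon\lambda\one+s)/W_0$ form a normalized problem after the coordinates are rescaled. The constant $L$ depends only on $\K$, $\varepsilon$ and $\varepsilon'$.

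Run the assumed loop on this problem. It respects \eqref{eq:budget}, and its final utility is at least $r(1-2\varepsilon)W^\star-\varepsilon W_0\ge(r-3\varepsilon)W^\star$. \hfill$\blacksquare$
\end{proof}

The second lemma is the key to the two-objective case. Whatever has been promised and reported, the two risks cannot both be large.

\begin{lemma}\label{lem:risk}
Let $\K\subset\mathbb{R}^2$ be normalized, $0\le\beta\le1/2$ and $s\in\K$. Let $F$ be concave, nondecreasing and positive on $\K$. Then $\min\{R_1(s,F),R_2(s,F)\}\le c(\beta)$.
\end{lemma}
\begin{proof}
Let $y$ and $y'$ be admissible in the suprema defining $R_1$ and $R_2$, and let $\ell,\ell'>0$ be the corresponding values in \eqref{eq:risk}. It suffices to show $\sqrt{\ell\ell'}\le c(\beta)$.

We have $y_1>s_1>y_1'$ and $y_2'>s_2>y_2$. By Cramer's rule, $s=ay+a'y'$ with $a,a'>0$. If $a+a'\ge1$, then $s$ dominates a convex combination of $y$ and $y'$. This would give $F(s)\ge\min\{F(y),F(y')\}$, contrary to admissibility. Hence $a+a'<1$. Since $F(0)\ge0$, concavity gives
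\begin{align}\label{eq:conc}
F(s)\ge aF(y)+a'F(y').
\end{align}

From $y_2+\beta<s_2\le y_2+a'$ we get $a'>\beta$, and likewise $a>\beta$. Consider the point $w=y+(a'-\beta)(y'-y)\in\K$. Because $1-a'+\beta\ge a$ and $y_2'\le1$, it has $w_2\ge s_2-\beta$. Therefore $f_1(s_2-\beta)\ge w_1$, that is,
\begin{align*}
y_1-f_1(s_2-\beta)\le(a'-\beta)(y_1-y_1').
\end{align*}
Also $y_1-s_1=(1-a)y_1-a'y_1'\ge(1-a)(y_1-y_1')$. Put $\phi=F(y')/F(y)$. These two estimates, their mirror images and \eqref{eq:conc} yield
\begin{align*}
\ell\le(1-a-a'\phi)\,\frac{a'-\beta}{1-a},\qquad
\ell'\le(1-a'-a/\phi)\,\frac{a-\beta}{1-a'},
\end{align*}
with all factors positive.

Let $P=\sqrt{(1-a)(1-a')}$ and $Q=\sqrt{aa'}$. Then $P>Q>\beta$. The inequality of arithmetic and geometric means gives $P+Q\le1$, and also
\begin{align*}
(1-a-a'\phi)(1-a'-a/\phi)&=P^2+Q^2-\tfrac{a(1-a)}{\phi}-a'(1-a')\phi\le(P-Q)^2,\\
(a-\beta)(a'-\beta)&=Q^2-\beta(a+a')+\beta^2\le(Q-\beta)^2 .
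\end{align*}
Thus $Q<1/2$ and
\begin{align*}
\sqrt{\ell\ell'}\le\Big(1-\frac QP\Big)(Q-\beta)\le\frac{(1-2Q)(Q-\beta)}{1-Q}\le c(\beta),
\end{align*}
as required. \hfill$\blacksquare$
\end{proof}

\begin{theorem}[Two Objectives]\label{thm:two}
For $0\le\beta\le1/2$, the optimal guarantee of deterministic outer loops for concave, nondecreasing utilities is
\begin{align*}
r_2(\beta)=1-\big(\sqrt{2-2\beta}-1\big)^2 .
\end{align*}
In particular $r_2(0)=2\sqrt2-2$, and $r_2(\beta)=1$ exactly when $\beta\ge1/2$.
\end{theorem}
\begin{proof}
Write $c=c(\beta)$.

\emph{The hedging rule achieves the bound.} By Lemma~\ref{lem:norm} we may take the problem to be normalized. The rule stops after finitely many rounds. It lowers only one coordinate, by at most $\beta$, so it has budget $\beta$. By Lemma~\ref{lem:risk}, $R_1\le c$ whenever $s_2$ is raised, and $R_2\le c$ whenever $s_1$ is raised.

If $H$ is empty, then $\bar s$ is optimal. Otherwise, by symmetry, suppose $y_2<\bar s_2$ on $H$. The function $\psi(\xi)=W(p(\xi))$ is concave. If $\omega$ is a modulus of continuity of $p$, then $L\omega$ is one of $\psi$. Let $I=[(\bar s_2-\beta)_+,\bar s_2]$. By concavity, the second phase stops within $2\gamma$ of a maximizer of $\psi$ on $I$. Hence
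\begin{align}\label{eq:walk}
W(s^n)\ge\max_I\psi-L\omega(2\gamma).
\end{align}

We claim that some $\xi$ within $\gamma$ of $I$ has $\psi(\xi)\ge(1-c)W^\star$. If $\bar s$ is optimal, take $\xi=\bar s_2$. Otherwise $y:=y^\star$ lies in $H$, so $\bar s_2>y_2\ge0$. Let $s$ be the point from which the first phase last raised the second coordinate, and let $F$ be the envelope at that round. Then $\bar s_2-\gamma\le s_2\le\bar s_2$ and $R_1(s,F)\le c$. Use the first of the following cases that applies.
\begin{itemize}
\item If $y_2\ge s_2-\beta$, take $\xi=y_2$. Then $p(\xi)\ge y$.
\item If $y_1\le f_1(s_2-\beta)$, take $\xi=s_2-\beta$. Again $p(\xi)\ge y$.
\item If $W(s)=W^\star$, take $\xi=s_2$. Then $p(\xi)\ge s$.
\end{itemize}
If none applies, then $F(y)\ge W(y)>W(s)=F(s)$, so $y$ is admissible in \eqref{eq:risk}. Put
\begin{align*}
\kappa=\frac{y_1-f_1(s_2-\beta)}{y_1-s_1}\in(0,1],\qquad w=\kappa s+(1-\kappa)y\in\K .
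\end{align*}
Then $w_1=f_1(s_2-\beta)$ and $w_2\le s_2$. Hence $w\le p(\xi)$ for $\xi=\max\{w_2,s_2-\beta\}$, and
\begin{align*}
\frac{\psi(\xi)}{W^\star}\ge1-\kappa\Big(1-\frac{W(s)}{W(y)}\Big)\ge1-\kappa\Big(1-\frac{F(s)}{F(y)}\Big)\ge1-c .
\end{align*}
This proves the claim. With \eqref{eq:walk} it gives $W(s^n)\ge(1-c)W^\star-2L\omega(2\gamma)$. Letting $\gamma\to0$ shows $r_2(\beta)\ge1-c$.

\emph{No outer loop does better.} Let $\beta<1/2$ and $\K=\Delta_2$. Let $a=1-\sqrt{(1-\beta)/2}<1/2$ be the maximizer in \eqref{eq:c}. Run the loop on the utility $s_1+s_2$, and let $m^k$ be the entrywise maximum of $s^0,\dots,s^k$. If $m_1^k+m_2^k<2a$ for all $k$, the final loss exceeds $1-2a\ge c$.

Otherwise let $k$ be the first round with $m_1^k+m_2^k\ge2a$. Choose $m$ with $m^{k-1}\le m\le m^k$ and $m_1+m_2=2a$. By symmetry assume $m_2\ge a$. Define
\begin{align*}
W(s)=\min\{s_1+s_2,\ 2a+\lambda(s_1-m_1)\},\qquad\lambda=\frac{1-2a}{1-m_1}\in(0,1).
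\end{align*}
The second term minus the first equals $(m_2-s_2)+(1-\lambda)(m_1-s_1)$. This is positive at $s^0,\dots,s^{k-1}$. So $W$ is a utility with the same reports at those points, and on $W$ the loop again announces $s^0,\dots,s^k$. Moreover $W^\star=W(e_1)=1$.

One of these announcements has second entry at least $m_2$. By \eqref{eq:budget}, $s_2^n\ge m_2-\beta$, and so $1-s_1^n\ge m_2-\beta$. The second term of $W$ equals $1-\lambda(1-s_1)$. Therefore
\begin{align*}
1-W(s^n)\ge\frac{(1-2a)(m_2-\beta)}{1-2a+m_2}\ge\frac{(1-2a)(a-\beta)}{1-a}=c,
\end{align*}
because the middle expression increases with $m_2$. \hfill$\blacksquare$
\end{proof}

\textit{\textbf{Running Example:} Whatever the trade-off between time and energy, and whatever the concave profit, the operator can secure over $82\%$ of the possible extra profit without withdrawing a promise. To come arbitrarily close to all of it, the operator must in the worst case be ready to take back half of one objective's largest possible saving.}

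With more objectives there are more ways to commit wrongly. The loss nevertheless stays bounded.

\begin{theorem}[Any Number of Objectives]\label{thm:many}
For concave, nondecreasing utilities and every $\beta\ge0$,
\begin{align*}
\inf_M r_M(\beta)=\lim_{M\to\infty}r_M(\beta)=1-e^{-1-\beta}.
\end{align*}
The same holds for the expected utility of randomized outer loops that satisfy \eqref{eq:budget} in every run.
\end{theorem}
\begin{proof}
\emph{The greedy rule achieves the bound.} Take a normalized problem. Each $s^k$ in \eqref{eq:greedy} lies in $\K$ by convexity. For $k\le1/\gamma$ no promise is loosened. For $k>1/\gamma$ we have $s^k-s^{k-1}=\gamma(v^k-s^k)\ge-\gamma s^k$, so the round uses at most $\gamma$ of the budget. Thus \eqref{eq:budget} holds.

In both cases $s^k-s^{k-1}\ge\gamma(v^k-s^k)$. Let $E_k=W^\star-W(s^k)$. Using the supergradient inequality at $s^k$ twice, and $\alpha^k\ge0$, we get
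\begin{align*}
E_{k-1}-E_k\ge\ip{\alpha^k}{s^k-s^{k-1}}\ge\gamma\ip{\alpha^k}{v^k-s^k}\ge\gamma E_k-\gamma\ip{\alpha^k}{y^\star-v^k}.
\end{align*}
Unrolling this recursion gives
\begin{align*}
E_n\le(1+\gamma)^{-n}W^\star+\sum_{k=1}^nw_k\ip{\alpha^k}{y^\star-v^k}.
\end{align*}
Since projection is nonexpansive,
\begin{align*}
2\eta w_k\ip{\alpha^k}{y^\star-v^k}\le\|v^k-y^\star\|_2^2-\|v^{k+1}-y^\star\|_2^2+\eta^2w_k^2L^2 .
\end{align*}
We have $w_k\le\gamma$ and $\sum_kw_k\le1$, so $\sum_kw_k^2\le\gamma$. Summing over $k$ yields $E_n\le(1+\gamma)^{-n}W^\star+DL\sqrt\gamma$. As $\gamma\to0$, $(1+\gamma)^{-n}\to e^{-1-\beta}$. Since $W^\star\le1+DL$, the error is uniform in $W$. Lemma~\ref{lem:norm} gives $r_M(\beta)\ge1-e^{-1-\beta}$.

\emph{No outer loop does better for large $M$.} We hide the valuable objective in a chain of nested sets, in the spirit of the lower bound for online matching \cite{kvv1990}. Fix $\gamma\in(0,1)$ and an integer $q\ge2$. Put $d=\lceil(1+\beta)/\gamma\rceil$, and take $M\ge q^{d+1}$ and $\K=\Delta_M$.

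Let $S_0$ be a set of $q^{d+1}$ objectives. For $l=0,\dots,d$, let $S_{l+1}$ be a uniformly random subset of $S_l$ of size $|S_l|/q$. Write $s(S)=\sum_{i\in S}s_i$ and $c_l=(1-\gamma)^l$, and define
\begin{align*}
W(s)=\min_{0\le l\le d}\big\{1-c_l\big(1-s(S_l)\big)\big\}.
\end{align*}
This is a utility with $W^\star=1$. The reported price is the gradient of the minimizing term of lowest index.

Fix any random choices of the loop. For $l\le d$, let $\tau_l$ be the first round with $W(s^k)\ge1-c_{l+1}$, or $\infty$ if there is none. On $\K$, every term of index above $l$ is at least $1-c_{l+1}$. Such terms affect neither this test nor any report before round $\tau_l$. Hence $\tau_l$ and $s^{\tau_l}$ depend only on $S_0,\dots,S_l$. Let $X_l=s^{\tau_l}(S_{l+1})$ if $\tau_l<\infty$, and $X_l=0$ otherwise. Then $\mathbb{E}X_l\le1/q$.

Suppose $\tau_d<\infty$, so that every $\tau_l$ is finite. The term of index $l$ shows $s^{\tau_l}(S_l)\ge\gamma$. Let $m$ be the entrywise maximum of all announcements. Then $m\le s^n+\sum_k(s^{k-1}-s^k)_+$, so $\sum_im_i\le1+\beta$. The sets $S_l\setminus S_{l+1}$ are disjoint, and therefore
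\begin{align*}
1+\beta\ge\sum_{l=0}^dm(S_l\setminus S_{l+1})\ge(d+1)\gamma-\sum_{l=0}^dX_l .
\end{align*}
This forces $\sum_lX_l\ge\gamma$. By Markov's inequality, $\Pr(\tau_d<\infty)\le(d+1)/(q\gamma)$. Hence
\begin{align*}
\mathbb{E}\,W(s^n)\le1-(1-\gamma)^{d+1}+\frac{d+1}{q\gamma}.
\end{align*}
After averaging over the loop's own choices, some fixed chain satisfies the same bound. Let $q\to\infty$ and then $\gamma\to0$. \hfill$\blacksquare$
\end{proof}

For fixed $M$, a finite budget removes the loss. The first part of the next proof applies the Steiner point method for chasing nested convex bodies \cite{bubeck2020,sellke2020} to the designer's cutting planes.

\begin{theorem}[Relaxation Needed for Small Loss]\label{thm:exact}
Consider deterministic outer loops, concave nondecreasing utilities and $M\ge2$.
\begin{enumerate}
\item[(i)] $r_M(M)=1$.
\item[(ii)] If $d$ is an integer with $4\beta<d\le M/2$, then $r_M(\beta)\le1-6^{-d-1}$.
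\end{enumerate}
Consequently, for $0<\varepsilon<1/36$, the quantity $\inf\{\beta:r_M(\beta)\ge1-\varepsilon\}$ is within universal constant factors of $\min\{M,\log(1/\varepsilon)\}$.
\end{theorem}
\begin{proof}
(i) Let $\|\cdot\|_*$ be the dual norm, and let $\theta\in\mathbb{R}^M$ have density proportional to $e^{-\|\theta\|_*}$. Then $\mathbb{E}\|\theta\|_*=M$. For a nonempty compact convex set $C$, put $\mathrm{St}(C)=\mathbb{E}\nabla\sigma_C(\theta)\in C$. Integration by parts gives $\mathrm{St}(C)=\mathbb{E}[\sigma_C(\theta)\nabla\|\theta\|_*]$, and $\nabla\|\theta\|_*$ has norm one almost everywhere. For $C'\subset C$ it follows that
\begin{align}\label{eq:steiner}
\|\mathrm{St}(C)-\mathrm{St}(C')\|\le\mathbb{E}\sigma_C(\theta)-\mathbb{E}\sigma_{C'}(\theta).
\end{align}

Let $C_1=\K$. In round $k$ announce $s^k=\mathrm{St}(C_k)$, and put $C_{k+1}=\{y\in C_k:\ip{\alpha^k}{y-s^k}\ge0\}$. Every $C_k$ contains $y^\star$. The first round loosens nothing, and $0\le\mathbb{E}\sigma_{C_k}(\theta)\le M$. So \eqref{eq:steiner} telescopes to a budget of $M$. Stop when
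\begin{align}\label{eq:stop}
\sigma_{C_k}(\alpha^k)-\ip{\alpha^k}{s^k}\le\varepsilon W(s^k).
\end{align}
At that round $W^\star\le W(s^k)+\ip{\alpha^k}{y^\star-s^k}\le(1+\varepsilon)W(s^k)$.

Suppose the loop never stops, and let $C=\bigcap_kC_k$. Then $\sigma_{C_k}\to\sigma_C$ locally uniformly, and $s^k\to s=\mathrm{St}(C)$ by \eqref{eq:steiner}. Prices are bounded on $\K$, so a subsequence of $\alpha^k$ tends to a price $\alpha$ at $s$. It satisfies $\ip{\alpha}{y-s}\ge0$ on $C$.

The random variable $\ip{\alpha}{\nabla\sigma_C(\theta)-s}$ is thus nonnegative with mean zero, so it vanishes almost everywhere. The Lipschitz function $\sigma_C(\theta)-\ip{\theta}{s}$ is then constant along lines parallel to $\alpha$, which gives $\sigma_C(\alpha)=\ip{\alpha}{s}$. Hence $W(s)=W^\star>0$, while the left side of \eqref{eq:stop} tends to zero along the subsequence. This is a contradiction.

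(ii) Take $\K=(\Delta_2)^d\times[0,1]^{M-2d}$, and write $(s_{l,1},s_{l,2})$ for the $l$th pair. For $i_1,\dots,i_d\in\{1,2\}$ let
\begin{align*}
1-W(s)=\max\Big\{\max_{1\le l\le d}(1-s_{l,1}-s_{l,2}),\ \max_{1\le l\le d}6^{-l}(1-s_{l,i_l})\Big\}.
\end{align*}
This is a utility with $W^\star=1$. Report the gradient of the first active term in the order written.

For $l=1,\dots,d+1$, let $\tau_l$ be the first round with $1-W\le6^{-l}$. As in Theorem~\ref{thm:many}, $\tau_l$ and $s^{\tau_l}$ depend only on $i_1,\dots,i_{l-1}$. We may therefore choose $i_l$ successively as the index of a smaller entry of pair $l$ at round $\tau_l$, or arbitrarily if that round does not occur.

At round $\tau_l$ the pair sums to at least $5/6$, so its other entry is at least $5/12$. At round $\tau_{l+1}$ we have $s_{l,i_l}\ge5/6$, so the other entry is at most $1/6$. The rounds in between use at least $1/4$ of the budget. Since $\beta<d/4$, round $\tau_{d+1}$ never occurs.

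For the last statement, the upper bound follows from (i) and Theorem~\ref{thm:many}. For the lower bound, apply (ii) with the largest $d\le M/2$ such that $6^{-d-1}>\varepsilon$. This $d$ is at least $\frac13\min\{M,\log_6(1/\varepsilon)\}$. \hfill$\blacksquare$
\end{proof}

For smooth utilities, the moving average already approaches $1-1/e$. It uses $\K$ only through weighted minimization under the current promise.

\begin{proposition}[Moving Average]\label{prop:ema}
Let the utility $W$ be differentiable, with $W(s')\ge W(s)+\ip{\nabla W(s)}{s'-s}-\frac C2\|s'-s\|^2$ on $\K$. Then \eqref{eq:ema} never loosens a promise, and
\begin{align*}
W(s^n)\ge\big(1-e^{(1-\gamma)^n-1}\big)W^\star-n\gamma\,(\delta+C\gamma/2).
\end{align*}
\end{proposition}
\begin{proof}
The gain $v^k=b^0-V(\z^{(k)})$ lies in $\K$ and satisfies $v^k\ge s^k$. Also $s^{k+1}=s^k+\gamma(v^k-s^k)$. Put $\theta_k=(1-\gamma)^k$. By induction $s^k\in(1-\theta_k)\K$, so $s^k+\theta_ky^\star\in\K$. With $E_k=W^\star-W(s^k)$, the choice of $\z^{(k)}$ and concavity give
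\begin{align*}
\ip{\alpha^k}{v^k-s^k}\ge\theta_k\ip{\alpha^k}{y^\star}-\delta\ge\theta_kE_k-\delta .
\end{align*}
Since $\|v^k-s^k\|\le1$, we get $E_{k+1}\le e^{-\gamma\theta_k}E_k+\gamma\delta+C\gamma^2/2$. Finally, $\sum_{k<n}\gamma\theta_k=1-(1-\gamma)^n$. \hfill$\blacksquare$
\end{proof}

For example, take $\delta=\gamma$ and $n=\lceil\gamma^{-1}\log(1/\gamma)\rceil$, and let $\gamma\to0$. The bound then tends to $(1-1/e)W^\star$.

It remains to show that a short horizon suffices. The next lemma combines standard barrier and block coordinate arguments \cite{bertsekas1999}.

\begin{lemma}\label{lem:inner}
Let $N\ge\nu+1$, $\alpha\ge0$ and $\delta>0$, and let $\bar\z$ be strict with $V(\bar\z)<b$. For suitable $T,\rho,\mu$, all iterations of \eqref{eq:mpc} started from $\bar\z$ are strict and satisfy $V<b$. After finitely many of them, $\ip{\alpha}{V}$ is within $\delta$ of $J^\circ=\min\{\ip{\alpha}{V(\z)}:V(\z)\le b\}$.
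\end{lemma}
\begin{proof}
Take a minimizer and mix it with $\bar\z$, giving $\bar\z$ a small weight. The mixture satisfies $V<b$ and the strict inequalities in the definition of a strict trajectory. It tends to the origin because its costs are finite. At a late time, steer it to the origin in $\nu$ steps. This yields a strict $\z'$ with $V(\z')<b$ and $\ip{\alpha}{V(\z')}<J^\circ+\delta/2$.

Choose $T\ge N$ so that $\bar\z$ and $\z'$ vanish from time $T$ on. Choose $\rho$ so small that $V^\rho<b$ at both and $\ip{\alpha}{V^\rho(\z')}<J^\circ+\delta/2$. The barrier terms are finite at $\z'$ and bounded below, and $V\le V^\rho$. So for small $\mu$, the minimizer of $\Phi$ has $\ip{\alpha}{V}<J^\circ+\delta$.

Each plan is feasible for the next problem \eqref{eq:mpc}, so $\Phi$ never increases. All plans therefore stay in a compact sublevel set, on which trajectories are strict and $V\le V^\rho<b$. On this set $\Phi$ is smooth. It is also strongly convex in the inputs, because $\Psi$ contains the barrier of a bounded input polytope. Each update thus lowers $\Phi$ by at least a fixed multiple of its squared length, and the updates tend to zero.

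Let $\mathcal{E}$ be the space of input perturbations that leave $x_T$ unchanged. Let $\mathcal{E}_t\subset\mathcal{E}$ consist of those supported on times $t,\dots,t+N-1$ that leave $x_{t+N}$ unchanged. After the update at time $t$, $\nabla\Phi$ is orthogonal to $\mathcal{E}_t$. At any limit point it is therefore orthogonal to all of $\mathcal{E}_0,\dots,\mathcal{E}_{T-N}$.

Since $N-1\ge\nu$, any perturbation of $u_t$ extends to an element of $\mathcal{E}_t$. Given an element of $\mathcal{E}$, we can thus cancel its entries at $t=0,\dots,T-N-1$ in turn. The remainder lies in $\mathcal{E}_{T-N}$. So these spaces span $\mathcal{E}$, and the iterations converge to the minimizer of $\Phi$. \hfill$\blacksquare$
\end{proof}

\begin{theorem}[Short Horizons and Pareto Optimality]\label{thm:mpc}
Let Assumptions~\ref{as:sys} and~\ref{as:init} hold, and let $N\ge\nu+1$, $\beta\ge0$ and $\varepsilon>0$. There is a scheme with budget $\beta$, in which each iteration either runs \eqref{eq:mpc} or replays a convex combination of stored trajectories, such that for every utility $W$:
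\begin{enumerate}
\item[(i)] every iteration satisfies \eqref{eq:sys}, reaches the origin, and keeps the promise in force;
\item[(ii)] the promises and the closed-loop costs converge to the same Pareto optimal vector $b^\infty$;
\item[(iii)] $W(b^0-b^\infty)\ge(r_M(\beta)-\varepsilon)W^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\varepsilon<1$. Put $\zeta=\varepsilon/3$. The scheme has three stages.

First keep the promise $b^0$. Apply Lemma~\ref{lem:inner}, with accuracy $\delta$, for each $\alpha$ in a finite $\delta$-net of $\{\alpha\ge0:\sum_i\alpha_i=1\}$, and store the resulting trajectories. Let $\K'\subset\K$ be the down-closure in $\mathbb{R}^M_+$ of the convex hull of their gains. On the net, $\sigma_{\K'}\ge\sigma_\K-\delta$. Both functions are $\|b^0\|_2$-Lipschitz, and $\sigma_\K$ is bounded away from zero on these weights. For small $\delta$ we get $\sigma_{\K'}\ge(1-\zeta)\sigma_\K$ on $\mathbb{R}_+^M$. As both sets are down-closed, $(1-\zeta)\K\subset\K'$.

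Second, run on the gain set $(1-\zeta)\K'$ an outer loop with budget $\beta$ and guarantee at least $r_M(\beta)-\zeta$. The norm of this set is at least $\|\cdot\|$, so \eqref{eq:budget} holds. The stored gains are positive, so each announced gain lies strictly below a convex combination of them. Replay the same combination of trajectories. It is strict, and by convexity its cost is strictly below the promise. The final utility is at least $(r_M(\beta)-\zeta)(1-\zeta)^2W^\star\ge(r_M(\beta)-\varepsilon)W^\star$.

Third, in each further round $k$, apply Lemma~\ref{lem:inner} with $\alpha=\one$ and $\delta=1/(k+1)$ under the promise $b^k$. Call the result $\z^{(k)}$ and set $b^{k+1}=(b^k+V(\z^{(k)}))/2$. Then $V(\z^{(k)})<b^{k+1}\le b^k$, so the process continues without using any budget. The promises decrease to a limit $b^\infty$. This proves (i) and (iii).

We have $V(\z^{(k)})=2b^{k+1}-b^k\to b^\infty$. If $V(\z)\le b^\infty$, then $\ip{\one}{V(\z^{(k)})}\le\ip{\one}{V(\z)}+1/(k+1)$ in all these rounds, which forces $V(\z)=b^\infty$. Any limit point of the closed-loop costs is at most $b^\infty$. By the compactness used in Lemma~\ref{lem:gain}, it is also at least $V(\z)$ for some trajectory $\z$. It therefore equals $b^\infty=V(\z)$, which proves (ii). \hfill$\blacksquare$
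\end{proof}

\begin{remark}
Theorem~\ref{thm:mpc} bounds the horizon but not the number of iterations. Its tuning parameters depend on the known model, and the net in its first stage grows exponentially with $M$. For smooth utilities, combining Lemma~\ref{lem:inner} with Proposition~\ref{prop:ema} avoids that stage.
\end{remark}

\section{Numerical Example}
Table~\ref{tab:values} evaluates the formulas of Theorems~\ref{thm:two} and~\ref{thm:many}. For comparison, Proposition~\ref{prop:eager} limits MO-LMPC to $0.5$ with two objectives, and to zero in the limit of many objectives.

\begin{table}[ht]
\centering
\caption{Optimal guaranteed fraction of the designer's best utility.}\label{tab:values}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccccccc}
\hline
Budget $\beta$ & $0$ & $0.1$ & $0.25$ & $0.5$ & $1$ & $2$ & $4$\\
\hline
$M=2$ & $0.828$ & $0.883$ & $0.949$ & $1$ & $1$ & $1$ & $1$\\
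All $M$ & $0.632$ & $0.667$ & $0.713$ & $0.777$ & $0.865$ & $0.950$ & $0.993$\\
\hline
\end{tabular}
\end{table}

Two cases that can be computed by hand illustrate the rules. Take the problem of Lemma~\ref{lem:gain} with $\K=\Delta_2$, a negligible initial gain, and exact inner minimization.

First let $W(s)=\min\{2s_1,0.2\}+s_2$, so that only the first tenth of the possible time saving has value. The best gain is $(0.1,0.9)$, with $W^\star=1.1$. Using the initial prices $(2,1)$, MO-LMPC moves to $(1,0)$ and stays there, earning $18\%$ of $W^\star$. The moving average with $\gamma=0.06$ announces $(0.06,0)$ and then $(0.1164,0)$, where the prices become $(0,1)$. It then converges to $(0.1164,0.8836)$ and earns $98.5\%$ of $W^\star$.

Next let $W(s)=\min\{(1+\varepsilon)s_1+s_2,\ (1+s_2)/2\}$, for which $W^\star=W(e_2)=1$. The moving average follows the slightly higher first price until $s_1$ is near $1/2$, and only then turns to the second objective. As $\varepsilon,\gamma\to0$, its limiting utility tends to $3/4$, which is below $r_2(0)$. The hedging rule does better because it stops raising $s_1$ while the risk $R_2$ is too large, even if the current prices favor $s_1$.

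\section{Conclusion}
We quantified the conflict between monotone cost guarantees and an unknown concave preference in multi-objective LMPC for linear systems. The trade-off between relaxation and utility was determined exactly for deterministic rules with two objectives, and exactly in the worst case over the number of objectives. Under controllability and strict initial feasibility, it can be approached with horizon $\nu+1$ and a Pareto optimal limit. The exact curve $r_M$ for fixed $M\ge3$, and the value of randomization for $M=2$, remain open.

\end{document}
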